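# WHEN A LARGER LEARNING RATE CAN REPLACE MOMENTUM: LOCAL MEAN-SQUARE RATES UNDER INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vanilla stochastic gradient descent (SGD) is often reported to match SGD with momentum once its learning rate is enlarged. We determine, up to a logarithm, when this holds for the local mean-square rate at an interpolating minimizer with positive definite Hessian. The components may be nonconvex, their Hessians need not commute, and the batch size is arbitrary. We compare with all momentum methods that have fixed scalar coefficients and finitely many buffers, and that keep their rate on noiseless quadratics across the Hessian's spectral interval. The last requirement is automatic for one buffer.

For each problem we give an explicit number $\Gamma_{\rm mom}$ such that every such method has time constant $\Omega(\Gamma_{\rm mom})$, while a form of aggregated momentum has time constant $O(\Gamma_{\rm mom}\log 2\kappa)$. Here $\kappa$ is the condition number of the Hessian. Each bound is attained on some problems. This gives the gain of momentum over tuned constant-step SGD on every problem to within the logarithm, and shows that the gain is always $O(\sqrt\kappa)$. We also convert stable nonnegative momentum weights into a stable vanilla learning rate, and give a least squares problem on which heavy ball gains the full factor $\sqrt\kappa$ at batch size one.

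## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x) \tag{1}$$

near a minimizer $x^*$ at which every $\nabla f_i$ vanishes. Vanilla SGD moves along the gradient of the latest mini-batch $\xi_k$. A momentum method moves along a weighted sum of past gradients:

$$x_{k+1}=x_k-\sum_{j=0}^k w_j\,\nabla f_{\xi_{k-j}}(x_{k-j}). \tag{2}$$

The paper *Training by Vanilla SGD with Larger Learning Rates* (VSGD below) argues that this memory is largely unnecessary. In its experiments, vanilla SGD keeps up with heavy-ball momentum when its learning rate is at least ten times larger. Its theory gives local mean-square convergence of vanilla SGD under interpolation, but does not compare the two methods. We ask the comparison question in the same setting: on a given problem, how much faster than tuned vanilla SGD can the best momentum method be?

Let $H_i=\nabla^2f_i(x^*)$, let $H$ be their mean, and put $Z_i=H_i-H$. Write $\mu>0$ and $L$ for the extreme eigenvalues of $H$, $\kappa=L/\mu$, and $m$ for the batch size. Define

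$$\sigma_q=\max_{X=X^{\rm T}\ne0}\frac{\frac1N\sum_i\operatorname{tr}(Z_iXZ_iX)}{\operatorname{tr}(HXH^qX)},\qquad
\Gamma_{\rm sgd}=\frac{L+\sigma_0/m}{\mu},\qquad
\Gamma_{\rm mom}=\frac{\sqrt L+\sigma_{1/2}/m}{\sqrt\mu}. \tag{3}$$

We measure speed by the *time constant*, the asymptotic number of iterations per factor $e$ of mean-square error. For tuned vanilla SGD it has order $\Gamma_{\rm sgd}$, which is essentially known. Our contributions, under the assumptions of Section 3.2, are as follows.

- **A lower bound for each problem.** Every method (2) with finitely many buffers has time constant $\Omega(\Gamma_{\rm mom})$, provided it keeps its rate on noiseless quadratics with curvature in $[\mu,L]$ (Theorem 1).
- **A matching method.** Aggregated momentum with $O(\log2\kappa)$ buffers has time constant $O(\Gamma_{\rm mom}\log2\kappa)$ (Theorem 2). On some problems no method in the class avoids the logarithm (Proposition 1). So momentum gains the factor $\Gamma_{\rm sgd}/\Gamma_{\rm mom}\in[1,\sqrt\kappa]$, up to that logarithm.
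- **A rule for the larger learning rate.** If heavy ball with learning rate $\eta$ and momentum $\beta$ is locally mean-square stable, so is vanilla SGD with learning rate $\frac1{16}\min\{\eta/(1-\beta),\sqrt{\eta/L}\}$ (Theorem 3). The second term is needed even for least squares at batch size one, where heavy ball can gain a factor of order $\sqrt\kappa$ (Theorem 4).

## 2 RELATED WORK

Kidambi et al. (2018) and Liu & Belkin (2020) give problems on which heavy ball or Nesterov momentum does not accelerate SGD. Wang et al. (2024) justify the rule $\eta\mapsto\eta/(1-\beta)$ for small learning rates. Morwani et al. (2026) prove lower bounds for heavy ball and accelerated SGD in Gaussian regression, and Garg & Dereziński (2026) study the gains of classical momentum with mini-batches. Jain et al. (2018) accelerate single-sample least squares with a different one-buffer method. These works concern particular algorithms. Woodworth & Srebro (2021) give minimax rates over a class of problems, whereas our bounds hold for each problem separately.

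Yarotsky & Velikanov (2025) and Yarotsky (2025) study general stationary memory, for power-law spectra and a noise model expressed through the spectrum. The latter shows that fractional memory improves the convergence exponent and can be approximated with a few buffers. Our upper bound uses this idea, in the form of the aggregated momentum of Lucas et al. (2019). What we add is a bound for arbitrary component Hessians and a matching lower bound.

Exact mean-square thresholds for SGD appear in Défossez & Bach (2015), Ma & Ying (2021) and Mulayoff & Michaeli (2024), and for momentum in Cai et al. (2026). Lemma 4 and formula (9) are calculations of that kind. The spectral radius test in Lemma 1 is standard in stochastic control (Bamieh & Filo, 2020). The conformal map in Theorem 1 comes from gain margin theory (Tannenbaum, 1980), which Ugrinovskii et al. (2023) used for the noiseless $\sqrt\kappa$ bound. Lemmas 2 and 3 carry that argument over to noncommuting noise.

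## 3 PRELIMINARIES

### 3.1 NOTATIONS

We work in an eigenbasis of $H$, with eigenvalues $\lambda_1,\dots,\lambda_d$. The symbol $\preceq$ is the semidefinite order, $\circ$ is the entrywise product, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. Norms are Euclidean or Frobenius. A symmetric kernel $K(\lambda,\nu)$ is identified with the matrix $[K(\lambda_j,\lambda_l)]$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

Each $\xi_k$ consists of $m$ independent uniform indices, drawn independently of the past. The subscript $\xi_k$ denotes an average over that batch. Put

$$\mathcal V(X)=\mathbb E[Z_\xi XZ_\xi]=\frac1{mN}\sum_iZ_iXZ_i.$$

This operator is self-adjoint and preserves the positive semidefinite cone. We write $\varrho(K)$ for the spectral radius of $X\mapsto K\circ\mathcal V(X)$ on symmetric matrices.

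### 3.2 ASSUMPTIONS

Throughout the paper we assume:

(A.1) Each $f_i$ in (1) is twice continuously differentiable near $x^*$.

(A.2) Interpolation holds: $\nabla f_i(x^*)=0$ for all $i$.

(A.3) The minimizer is strong: $H\succ0$.

For consistent linear least squares with singular $H$, the results apply after restriction to the range of $H$.

**Definition 1.** *A momentum method is an iteration (2) with real weights whose generating function $W(z)=\sum_jw_jz^j$ is rational.*

Rationality means that finitely many buffers suffice. Vanilla SGD has $W=\alpha$, and heavy ball has $W=\eta/(1-\beta z)$. Nesterov momentum and the method of Jain et al. (2018), viewed at the points where they evaluate gradients, have the one-buffer form $W=(b_0+b_1z)/(1-\beta z)$.

The next notion adapts the strong attraction of VSGD by allowing a prefactor.

**Definition 2.** *The point $x^*$ attracts a method with time constant $T\ge1$ if there are $\epsilon,D>0$ such that, for all $k$ and all $\|x_0-x^*\|<\epsilon$,*

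$$\mathbb E\big[\|x_k-x^*\|^2\,1_{\tau\ge k}\big]\le De^{-k/T}\|x_0-x^*\|^2,\qquad \tau=\inf\{k:\|x_k-x^*\|\ge\epsilon\}.$$

*It attracts the method if this holds for some $T$.*

By Markov's inequality, the iterates then leave the ball with probability $O(\|x_0-x^*\|^2)$.

**Definition 3.** *$T(W)$ is the infimum of the $T\ge1$ for which Definition 2 holds both for (1) and for every noiseless scalar problem $\lambda x^2/2$ with $\lambda\in[\mu,L]$. We write $T_{\rm mom}$ for its infimum over all momentum methods, and $T_{\rm sgd}$ for its infimum over constant $W=\alpha$.*

**Remark 1.** *The scalar requirement prevents a method with many buffers from being fitted to individual eigenvalues. For vanilla SGD and one-buffer methods it does not change $T(W)$.*

## 4 RESULTS FOR NONCONVEX FUNCTIONS

The proofs for this section are in Appendix A.1. Let $e_k$ be the error of the linearized iteration, in which $\nabla f_i(x)$ is replaced by $H_i(x-x^*)$. At curvature $\lambda$, the responses to an initial error and to a gradient perturbation have generating functions

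$$P_\lambda(z)=\frac1{1-z+\lambda zW(z)}=\sum_{t\ge0}p_t(\lambda)z^t,\qquad G_\lambda(z)=zW(z)P_\lambda(z)=\sum_{t\ge1}g_t(\lambda)z^t.$$

With $\psi(z)=(1-z)/(zW(z))$, we have

$$G_\lambda=\frac1{\lambda+\psi}=\frac{1-(1-z)P_\lambda}{\lambda}. \tag{4}$$

For $r\ge1$ and $q\in\{0,\frac12\}$, define

$$K_r(\lambda,\nu)=\sum_{t\ge1}r^{2t}g_t(\lambda)g_t(\nu),\qquad M_q(\lambda,\nu)=\frac2{\lambda\nu^q+\nu\lambda^q}.$$

Call the method *$r$-stable* if $\sum_kr^{2k}\mathbb E\|e_k\|^2<\infty$ for every $e_0$.

**Lemma 1.**

*(a) A method is $r$-stable if and only if no $P_{\lambda_j}$ has a pole in $|z|\le r$ and $\varrho(K_r)<1$.*

*(b) Attraction with time constant $T$ implies $r$-stability for $1\le r<e^{1/(2T)}$. It follows from $r$-stability for any $r>e^{1/(2T)}$. In particular, attraction is equivalent to $1$-stability.*

The function $\varrho$ is monotone in two different orders. The second of these uses the symmetry of Hessians.

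**Lemma 2.**

*(a) If $0\preceq K\preceq K'$, then $\varrho(K)\le\varrho(K')$.*

*(b) If $K'$ has positive entries and $|K|\le K'$ entrywise, then $\varrho(K)\le\varrho(K')$.*

*(c) If $K\succeq0$ has positive entries, then $\varrho(K)=\max_X\langle X,\mathcal V(X)\rangle/\sum_{j,l}(X_{jl}^2/K_{jl})$. In particular, $\varrho(M_q)=\sigma_q/m$.*

### 4.1 NECESSARY CONDITION

Momentum makes different eigendirections oscillate at different frequencies, so the off-diagonal entries of $K_1$ can be small. We first decrease $K_1$ in the semidefinite order to a kernel that does not see these oscillations, and then compare entries.

**Lemma 3.** *Suppose that $x^*$ attracts the method. Let $I\subset[0,1]$ be an interval, $b>0$ and $q\in\{0,\frac12\}$. If*

$$\int_I x^{-2}G_\lambda(x)G_\nu(x)\,dx\ge b\,M_q(\lambda,\nu)$$

*for all eigenvalues $\lambda,\nu$ of $H$, then $b\,\sigma_q<\pi m$.*

**Theorem 1.** *Under (A.1)–(A.3), for every batch size and every momentum method, the time constant of Definition 3 satisfies $T(W)\ge c\,\Gamma_{\rm mom}$.*

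The constant does not depend on the number of buffers, and the weights may be negative.

### 4.2 SUFFICIENT CONDITION

Let $J=\lceil\frac12\log_2(2\kappa)\rceil$ and $\beta_j=1-2^j\gamma$ for $0\le j\le J$. Starting from $v^j_{-1}=0$, iterate

$$v_k^j=\beta_jv_{k-1}^j+\nabla f_{\xi_k}(x_k),\qquad x_{k+1}=x_k-\eta\Big(v_k^0+\frac1J\sum_{j=1}^Jv_k^j\Big). \tag{5}$$

The buffer $v^0$ supplies the acceleration. Each other buffer damps one octave of the resulting oscillations.

**Theorem 2.** *There are absolute constants $A,c_*>0$ such that the following holds under (A.1)–(A.3), for every batch size. If*

$$0<\gamma\le\frac{c_*}{J\,\Gamma_{\rm mom}},\qquad \eta=\frac{A\gamma^2}{\mu},$$

*then (5) has $T(W)\le4/\gamma$. Hence $T_{\rm mom}\le C\,\Gamma_{\rm mom}\log(2\kappa)$. If the $f_i$ are quadratic, then for every $x_0$,*

$$\mathbb E\|x_k-x^*\|^2\le C\sqrt d\,\kappa^{3/4}\gamma^{-2}e^{-\gamma k/4}\|x_0-x^*\|^2. \tag{6}$$

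On noiseless problems, heavy ball attains the order in Theorem 1. The order in Theorem 2 is also attained.

**Proposition 1.** *For every sufficiently large $\kappa$ there is a problem with quadratic, not necessarily convex, components such that, at $m=1$, we have $\Gamma_{\rm mom}=2\sqrt\kappa$ and $T_{\rm mom}\ge c\sqrt\kappa\log\kappa$.*

### 4.3 COMPARISON WITH VANILLA SGD

**Lemma 4.** *If $0<\alpha\le1/(L+\sigma_0/m)$, then $T(\alpha)\le1/(\alpha\mu)$. Moreover, $\Gamma_{\rm sgd}/16\le T_{\rm sgd}\le\Gamma_{\rm sgd}$.*

**Corollary 1.** *Under (A.1)–(A.3), for every batch size,*

$$\frac{c}{\log(2\kappa)}\cdot\frac{\Gamma_{\rm sgd}}{\Gamma_{\rm mom}}\le\frac{T_{\rm sgd}}{T_{\rm mom}}\le C\,\frac{\Gamma_{\rm sgd}}{\Gamma_{\rm mom}},\qquad 1\le\frac{\Gamma_{\rm sgd}}{\Gamma_{\rm mom}}\le\sqrt\kappa. \tag{7}$$

Thus a well-chosen learning rate replaces every momentum method of Definition 3, up to a constant factor, when $\Gamma_{\rm sgd}/\Gamma_{\rm mom}$ is bounded. It cannot do so when this ratio is much larger than $\log(2\kappa)$.

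## 5 CASE STUDIES ON LARGE LEARNING RATES

The proofs for this section are in Appendix A.2.

### 5.1 LEAST SQUARES WITH GAUSSIAN MOMENTS

Let $f_i(x)=\frac12(a_i^{\rm T}(x-x^*))^2$, and suppose that the $a_i$ have the same second and fourth moments as $N(0,H)$. Then

$$\Gamma_{\rm sgd}\asymp\kappa+\frac1m\sum_j\frac{\lambda_j}\mu,\qquad \Gamma_{\rm mom}\asymp\sqrt\kappa+\frac1m\sum_j\sqrt{\frac{\lambda_j}\mu}. \tag{8}$$

At $m=1$, the guarantee of Jain et al. (2018) has order $(d\sum_j\lambda_j/\mu)^{1/2}$. For $\lambda_j=j^{-s}$ and $m=1$ the orders are as follows, with constants depending on $s$.

| Spectrum | Tuned vanilla SGD | Guarantee of Jain et al. | $T_{\rm mom}$, up to $\log d$ |
|---|---|---|---|
| $0<s<1$ | $d$ | $d$ | $d$ |
| $1<s<2$ | $d^s$ | $d^{(s+1)/2}$ | $d$ |
| $s>2$ | $d^s$ | $d^{(s+1)/2}$ | $d^{s/2}$ |

Vanilla SGD is optimal up to a constant when $s<1$, and loses a power of $d$ when $s>1$.

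### 5.2 CONVERTING MOMENTUM INTO A LEARNING RATE

The usual conversion takes the sum $W(1)$ of the weights. A conversion that is always safe takes a discounted sum.

**Theorem 3.** *Assume (A.1)–(A.3) and fix the batch size.*

*(a) Suppose that $x^*$ attracts a momentum method with bounded nonnegative weights. If $0<a\le1/L$ and $a\le\sum_jw_j(1-aL)^j$, then vanilla SGD with $\alpha=a/8$ has $T(\alpha)\le1/(\alpha\mu)$.*

*(b) For heavy ball with $\eta>0$ and $0\le\beta<1$, put $\bar\alpha=\eta/(1-\beta)$ and $Q=\sqrt{\eta L}/(1-\beta)$. If $x^*$ attracts vanilla SGD with learning rate $\bar\alpha$, then it attracts heavy ball. If it attracts heavy ball, then it attracts vanilla SGD with each of the learning rates*

$$\frac{\bar\alpha}{1+\beta Q^2}\qquad\text{and}\qquad\frac{\bar\alpha}{16\max\{1,Q\}}.$$

So the tenfold rule at $\beta=0.9$ nearly preserves stability when $Q$ is small. For every $Q$, it never creates a new attracting minimizer among those satisfying (A.1)–(A.3).

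### 5.3 HEAVY BALL AT BATCH SIZE ONE

For heavy ball with $0<\eta\lambda,\eta\nu<2(1+\beta)$,

$$\frac1{K_1(\lambda,\nu)}=\frac{1-\beta}\eta(\lambda+\nu)-\frac{1-\beta}{1+\beta}\lambda\nu+\frac\beta{1-\beta^2}(\lambda-\nu)^2. \tag{9}$$

The last term allows a gain that does not come from mini-batching. A large sample excites many eigendirections at once, and momentum drives them out of phase before that sample returns.

**Theorem 4.** *For every integer $n\ge2$ there is a consistent least squares problem with $d=n^3+n$, $N=4n^3$ and $\kappa=2n^2$ such that:*

*(a) Heavy ball at batch size one, with suitable constant parameters, has $T(W)\le400\,d$.*

*(b) At every batch size $m$, vanilla SGD has $m\,T_{\rm sgd}\ge\sqrt\kappa\,d/200$.*

*(c) The parameters in (a) have $Q=\sqrt\kappa$ and $\bar\alpha L=1/(50n)$. Nevertheless, $x^*$ does not attract vanilla SGD at batch size one for any $\alpha\ge C\bar\alpha/Q$.*

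## 6 CONCLUSION

At an interpolating strong minimizer, the two numbers in (3) determine up to a logarithm how much momentum can gain over a tuned constant learning rate. The results concern local mean-square rates, independent batches and fixed scalar coefficients. For several buffers, the lower bound also uses the scalar requirement of Definition 3. We make no claim about almost-sure rates, which can differ, or about schedules, adaptive methods and test error.

## A APPENDIX

### A.1 PROOFS FOR SECTIONS 3 AND 4

We use two standard facts about a linear map $\mathcal A$ that preserves the positive semidefinite cone. Its spectral radius is an eigenvalue (Perron–Frobenius), and it equals $\lim_n\|\mathcal A^n(S)\|^{1/n}$ for every $S\succ0$.

*Proof of Lemma 1.* (a) Taking generating functions in the linearized iteration gives

$$e_k=p_k(H)e_0-\sum_{j<k}g_{k-j}(H)Z_{\xi_j}e_j.$$

The vectors $Z_{\xi_j}e_j$ are martingale differences. Hence $\Sigma_k=\mathbb E[e_ke_k^{\rm T}]$ satisfies

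$$\Sigma_k=p_k(H)\Sigma_0p_k(H)+\sum_{j<k}g_{k-j}(H)\mathcal V(\Sigma_j)g_{k-j}(H). \tag{10}$$

Put $S=\sum_kr^{2k}\Sigma_k$, $B=\sum_kr^{2k}p_k(H)\Sigma_0p_k(H)$ and $\mathcal A(X)=K_r\circ\mathcal V(X)$.

Suppose that the method is $r$-stable. Since $\mathbb Ee_k=p_k(H)e_0$, the rational functions $P_{\lambda_j}$ have no poles in $|z|\le r$. By (4), $K_r$ is finite. Sum (10) over an orthonormal basis of initial vectors, so that $\Sigma_0$ is the identity. Then $S=B+\mathcal A(S)$ with $B\succ0$. Hence $\mathcal A(S)\preceq\theta S$ for some $\theta<1$, and $\varrho(K_r)<1$.

Conversely, if there are no such poles and $\varrho(K_r)<1$, then (10) bounds every partial sum of $S$ by the convergent series $\sum_n\mathcal A^n(B)$.

(b) Fix $k$, take $x_0=x^*+te_0$, and let $t\to0$. There are finitely many batch sequences of length $k$, so eventually $\tau\ge k$ for all of them, and $(x_k-x^*)/t\to e_k$. Definition 2 therefore gives $\mathbb E\|e_k\|^2\le De^{-k/T}\|e_0\|^2$. This proves the first claim.

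For the second, let $\Phi_{k,j}v$ be the response of the linearized iteration at time $k$ to adding $v$ to the gradient at time $j$. It depends only on the batches after time $j$. Its covariance satisfies (10), shifted in time, with $g$ in place of $p$. So $r$-stability gives a constant $D$ with

$$\|e_k\|_{L^2}\le Dr^{-k}\|e_0\|,\qquad\|\Phi_{k,j}v\|_{L^2}\le Dr^{j-k}\|v\|.$$

The true error is $x_k-x^*=e_k+\sum_{j<k}\Phi_{k,j}\Delta_j$, where $\Delta_j=\nabla f_{\xi_j}(x_j)-H_{\xi_j}(x_j-x^*)$ is independent of $\Phi_{k,j}$. Given $\epsilon'>0$, choose $\epsilon$ so that $\|\Delta_j\|\le\epsilon'\|x_j-x^*\|$ for $j<\tau$. Then $y_k=r^k\|(x_k-x^*)1_{\tau\ge k}\|_{L^2}$ satisfies

$$y_k\le D\|e_0\|+D\epsilon'\sum_{j<k}y_j,\qquad\text{so}\qquad y_k\le D(1+D\epsilon')^k\|e_0\|.$$

A small $\epsilon'$ gives the second claim. Finally, the conditions in (a) are open in $r$, so $1$-stability implies $r$-stability for some $r>1$. $\square$

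*Proof of Remark 1.* Write $W=(b_0+b_1z)/(1-\beta z)$ in lowest terms. The poles of $P_\lambda$ are the zeros of $(1-z)(1-\beta z)+\lambda z(b_0+b_1z)$, whose coefficients are affine in $\lambda$. The real polynomials $1+a_1z+a_2z^2$ without zeros in $|z|\le r$ form an open triangle in the $(a_1,a_2)$ plane. By Lemma 1, $r$-stability puts the polynomials for $\lambda=\mu$ and $\lambda=L$ in this triangle. Convexity gives the intermediate values. $\square$

*Proof of Lemma 2.* Let $\mathcal K,\mathcal K'$ denote entrywise multiplication by $K,K'$.

(a) By the Schur product theorem, $\mathcal K\mathcal V$ and $(\mathcal K'-\mathcal K)\mathcal V$ preserve the cone. Hence $0\preceq(\mathcal K\mathcal V)^nS\preceq(\mathcal K'\mathcal V)^nS$ for $S\succ0$.

(b) The operator $\mathcal K'^{1/2}\mathcal V\mathcal K'^{1/2}$ is self-adjoint and similar to $\mathcal K'\mathcal V$, so its norm is $\varrho(K')$. Also

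$$\mathcal K'^{-1/2}(\mathcal K\mathcal V)\mathcal K'^{1/2}=(\mathcal K\mathcal K'^{-1})(\mathcal K'^{1/2}\mathcal V\mathcal K'^{1/2}), \tag{11}$$

and the first factor on the right has norm at most one.

(c) Here $\varrho(K)$ is an eigenvalue, so it is the largest Rayleigh quotient of $\mathcal K^{1/2}\mathcal V\mathcal K^{1/2}$. The kernel $M_q=2(\lambda\nu)^{-q}/(\lambda^{1-q}+\nu^{1-q})$ is a rescaled Cauchy kernel, so $M_q\succeq0$. Finally, $\sum_{j,l}X_{jl}^2/M_q(\lambda_j,\lambda_l)=\operatorname{tr}(HXH^qX)$. $\square$

*Proof of Lemma 3.* Hilbert's inequality states that $\int_0^1(\sum_{t\ge0}a_tx^t)^2dx\le\pi\sum_ta_t^2$ for real square-summable sequences. Apply it to linear combinations of the functions $G_{\lambda_j}(x)/x$. The kernel $K'=\int_Ix^{-2}G_\lambda G_\nu\,dx$ then satisfies $0\preceq K'\preceq\pi K_1$. Lemma 2(b), Lemma 2(a) and Lemma 1 give, in turn,

$$b\,\sigma_q/m=\varrho(bM_q)\le\varrho(K')\le\pi\varrho(K_1)<\pi.\qquad\square$$

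*Proof of Theorem 1.* Fix $T>T(W)$, and put $\delta=1/(2T)\le\frac12$ and $r=1+\delta$. Then $\varrho(K_r)<1$. For every $\lambda\in[\mu,L]$, the functions $P_\lambda$ and $G_\lambda$ have no poles in $|z|\le r$. By (4), $G_\lambda(1)=1/\lambda$ and $\psi(1)=0$.

**Case $\kappa<32$.** Apply Cauchy–Schwarz to linear combinations of the identities $\sum_tg_t(\lambda_j)=1/\lambda_j$. This gives $K_r\succeq(r^2-1)/(\lambda\nu)$. Entrywise, the right side is at least $M_{1/2}/(T\sqrt L)$. Lemma 2 gives $T>\sigma_{1/2}/(m\sqrt L)$. Together with $T\ge1$, this proves the claim.

**Case $\kappa\ge32$.** On $|z|<r$, the function $\psi$ omits $[-L,-\mu]$. Therefore $(\psi+\mu)/(\psi+L)$ is holomorphic and omits $(-\infty,0]$. Its principal square root $F$ has positive real part, is real on the real axis, and satisfies $F(0)=1$ and $F(1)=\kappa^{-1/2}$. Harnack's inequality in this disk gives

$$F(x)\le\frac1{\sqrt\kappa}\cdot\frac{(r+1)(r-x)}{(r-1)(r+x)}\le\frac{2(r-x)}{\delta\sqrt\kappa},\qquad0\le x\le1. \tag{12}$$

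At $x=0$, the first inequality yields

$$\delta\sqrt\kappa\le2+\delta\le5/2. \tag{13}$$

In particular, $T\ge\sqrt\kappa/5$.

Now let $x=r-\delta u/\sqrt{8\mu}$ with $\sqrt{8\mu}\le u\le\sqrt L$. By (13), these points form an interval $I\subset[0,1]$. On $I$, (12) gives $F(x)^2\le u^2/(2L)\le\frac12$, so

$$0<\psi(x)+\mu=\frac{(L-\mu)F(x)^2}{1-F(x)^2}\le u^2.$$

Consequently $G_\lambda(x)\ge1/(\lambda+u^2)$ for $\lambda\in[\mu,L]$, and

$$\int_Ix^{-2}G_\lambda G_\nu\,dx\ge\frac\delta{\sqrt{8\mu}}\int_{\sqrt{8\mu}}^{\sqrt L}\frac{du}{(\lambda+u^2)(\nu+u^2)}.$$

Assume $\nu\le\lambda$ and put $u_0^2=\max\{8\mu,\nu/4\}$. The interval $[u_0,2u_0]$ lies in the range of integration and has length at least $\sqrt\nu/2$. On it, $u^2\le32\nu$. So the last integral is at least $c/(\lambda\sqrt\nu)\ge cM_{1/2}(\lambda,\nu)/2$. Lemma 3 gives $T\ge c\,\sigma_{1/2}/(m\sqrt\mu)$. Combining the two bounds on $T$ completes the proof. $\square$

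*Proof of Theorem 2.* Put $\gamma_j=2^j\gamma$, $a_0=1$, $a_j=1/J$ for $j\ge1$, and $r=1+\gamma/4$. We fix $A\ge1$ in Step 2 and then take $c_*$ small. Since $\sqrt\kappa\le2^J\le3\sqrt\kappa$ and $\gamma\le c_*/\sqrt\kappa$, we may assume $\gamma_J\le\frac12$ and $2\eta L<1$. We have

$$W=\eta\sum_{j=0}^J\frac{a_j}{1-\beta_jz},\qquad\frac1\psi=\eta\sum_{j=0}^J\frac{a_j}{\psi_j},\qquad\psi_j=\frac{(1-z)(1-\beta_jz)}z.$$

Direct calculation gives

$$\tfrac34\gamma_j\le1-\beta_jr\le\gamma_j,\qquad1-\beta_jr^2\ge\tfrac12\gamma_j,\qquad\operatorname{Im}\psi_j(se^{-i\theta})=(s^{-1}-\beta_js)\sin\theta. \tag{14}$$

**Step 1: there are no poles.** Let $\lambda\in[\mu,L]$. We check that $1/P_\lambda=(1-z)(1+\lambda/\psi)$ does not vanish in $|z|\le r$.

- For nonreal $z$, all the $\operatorname{Im}\psi_j$ have the same strict sign, so $1/\psi$ is not real.
- For $z<0$, we have $|\psi_j|\ge1$, so $|\lambda/\psi|\le2\eta L<1$.
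- For $0\le z\le1$, we have $1-z+\lambda zW(z)>0$.
- For $1<z\le r$, we have $1-z+\lambda zW(z)\ge-\gamma/4+\mu\eta/\gamma>0$.

**Step 2: size and damping.** Let $z=re^{-i\theta}$ with $0\le\theta\le\pi$. Then $|1-z|\asymp\theta+\gamma$ and $|1-\beta_jz|\asymp\theta+\gamma_j$. All terms of $W$ lie in one closed quadrant, so $|W|$ is at least the modulus of the term $j=0$. Since $\sum_ja_j=2$, it follows that

$$|W|\asymp\frac\eta{\theta+\gamma},\qquad|\psi|\asymp\frac{(\theta+\gamma)^2}\eta, \tag{15}$$

with constants independent of $A$.

Put $\omega_\lambda=\sqrt{\eta\lambda}\in[\sqrt A\,\gamma,\sqrt A\,\gamma_J]$ and define the resonant set

$$E_\lambda=\{\theta\in[0,\pi]:\lambda/2\le|\psi|\le2\lambda\}.$$

By (15), we can fix $A$ so large that $\theta\ge\gamma$ and $\theta\asymp\omega_\lambda$ on $E_\lambda$. For small $c_*$, also $\theta\le1$ there. By (14),

$$\operatorname{Im}\psi=|\psi|^2\eta\sum_j\frac{a_j\operatorname{Im}\psi_j}{|\psi_j|^2}$$

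is a sum of nonnegative terms. For $\theta\in E_\lambda$ there is an index $j$ with $\gamma_j\asymp\theta$. For this index, $\operatorname{Im}\psi_j\ge c\theta^2$ and $|\psi_j|\le C\theta^2$. Keeping only this term gives

$$\operatorname{Im}\psi\cdot\sin\theta\ge\frac{c\,\omega_\lambda^3}{J\eta}\qquad\text{on }E_\lambda. \tag{16}$$

**Step 3: the kernel.** By (4),

$$|G_\lambda|^2\operatorname{Im}\psi=-\operatorname{Im}G_\lambda=\sum_tg_t(\lambda)r^t\sin t\theta.$$

Since $g_1=w_0=2\eta$, we get $\int_0^\pi|G_\lambda|^2\operatorname{Im}\psi\,\sin\theta\,d\theta=\pi\eta r$. The integrand is nonnegative, so (16) yields

$$\int_{E_\lambda}|G_\lambda|^2d\theta\le CJ\eta^2/\omega_\lambda^3.$$

Write $|G_\lambda|=h_\lambda b_\lambda$ with $h_\lambda(\theta)=\eta/(\omega_\lambda^2+\theta^2)$. The last bound says that $\int_{E_\lambda}b_\lambda^2\le CJ\omega_\lambda$. Outside $E_\lambda$ we have $|\lambda+\psi|\ge(\lambda+|\psi|)/3$, so $b_\lambda\le C$ by (15).

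The function $h_\lambda h_\nu$ is decreasing and $E_\lambda\subset[c\omega_\lambda,\infty)$. Hence $\omega_\lambda\sup_{E_\lambda}h_\lambda h_\nu\le C\int_0^\infty h_\lambda h_\nu$. Parseval's identity now gives

$$|K_r(\lambda,\nu)|\le\frac1{2\pi}\int_0^\pi h_\lambda h_\nu(b_\lambda^2+b_\nu^2)\,d\theta\le CJ\int_0^\infty h_\lambda h_\nu\,d\theta=CJ\,\frac\pi4\sqrt\eta\,M_{1/2}(\lambda,\nu). \tag{17}$$

By Lemma 2, for small $c_*$,

$$\varrho(K_r)\le CJ\sqrt\eta\,\sigma_{1/2}/m\le CJ\gamma\,\Gamma_{\rm mom}\le\tfrac12.$$

Step 1 and Lemma 1 give $T(W)\le1/(2\log r)\le4/\gamma$.

**Step 4: the prefactor.** For quadratic components, $x_k-x^*=e_k$. We use $S,B,\mathcal A$ from the proof of Lemma 1. By (4), (17) and $|1-z|\ge\gamma/4$,

$$\sum_kr^{2k}p_k(\lambda)^2\le16\gamma^{-2}\big(1+\lambda^2K_r(\lambda,\lambda)\big)\le C\gamma^{-2}\big(1+J\sqrt{\eta L}\big)\le C\gamma^{-2}.$$

Thus $\|B\|\le C\gamma^{-2}\|e_0\|^2$. By (11), $\mathcal A$ has operator norm at most $\frac12$ for the norm $\operatorname{tr}(HXH^{1/2}X)^{1/2}$. This norm lies between $\mu^{3/4}\|X\|$ and $L^{3/4}\|X\|$. Hence $\operatorname{tr}S\le\sqrt d\,\|S\|\le2\sqrt d\,\kappa^{3/4}\|B\|$, which proves (6). $\square$

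*Proof of Proposition 1.* Let the eigenvalues form a grid in $[1,\kappa]$ that contains both endpoints and has spacing at most $1/(2\kappa)$. Let the $H_i$ run over all diagonal matrices with entries $\lambda_j\pm\kappa^{1/4}\lambda_j^{3/4}$. Then $\langle X,\mathcal V(X)\rangle=\sqrt\kappa\sum_j\lambda_j^{3/2}X_{jj}^2$. So $\sigma_{1/2}=\sqrt\kappa$ and $\Gamma_{\rm mom}=2\sqrt\kappa$.

Take $T,\delta,r,F$ as in the proof of Theorem 1. We may assume $T\le\kappa$. The coordinate projectors are eigenvectors of $X\mapsto K_r\circ\mathcal V(X)$, so

$$K_r(\lambda_j,\lambda_j)<\kappa^{-1/2}\lambda_j^{-3/2}.$$

On the unit circle, Cauchy–Schwarz gives $|G_{\lambda_j}|^2\le K_r(\lambda_j,\lambda_j)/(r^2-1)\le\sqrt\kappa$. For $\lambda\in[1,\kappa]$, let $\lambda_j$ be the smallest grid point with $\lambda_j\ge\lambda$. Since $G_\lambda=G_{\lambda_j}/(1+(\lambda-\lambda_j)G_{\lambda_j})$, we have $|G_\lambda|\le2|G_{\lambda_j}|$ on the circle. Therefore $K_1(\lambda,\lambda)\le4\kappa^{-1/2}\lambda^{-3/2}$, and

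$$\mathcal I:=\int_1^\kappa\sqrt{(\lambda-1)(\kappa-\lambda)}\,K_1(\lambda,\lambda)\,d\lambda\le4\log\kappa. \tag{18}$$

To bound $\mathcal I$ below, put $\zeta=(1-F)/(1+F)$, so that $|\zeta|<1$, and write $\lambda=\frac{\kappa+1}2-\frac{\kappa-1}2y$. Then

$$\frac{\kappa-1}2\,G_\lambda=\frac{2\zeta}{1-2y\zeta+\zeta^2}=2\sum_{n\ge0}U_n(y)\zeta^{n+1}.$$

The Chebyshev polynomials $U_n$ are orthogonal for the weight $\sqrt{1-y^2}$, with squared norm $\pi/2$. Also $|\zeta|^2/(1-|\zeta|^2)=|1-F|^2/(4\operatorname{Re}F)$. With $F=F(e^{i\theta})$, Parseval's identity and (13) give

$$\mathcal I=\frac12\int_0^\pi\frac{|1-F|^2}{\operatorname{Re}F}\,d\theta\ge\frac12\int_\delta^{\delta\sqrt\kappa}\Big(\frac1{\operatorname{Re}F}-2\Big)d\theta.$$

The Poisson formula at $1-\delta$ and (12) give

$$\frac\delta{2\pi}\int_\delta^\pi\frac{\operatorname{Re}F}{\theta^2}\,d\theta\le F(1-\delta)\le\frac4{\sqrt\kappa}.$$

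Cauchy–Schwarz, applied to $\int_\delta^{\delta\sqrt\kappa}d\theta/\theta=\frac12\log\kappa$, now yields

$$\mathcal I\ge\delta\sqrt\kappa\Big(\frac{\log^2\kappa}{64\pi}-1\Big).$$

For large $\kappa$, comparison with (18) gives $\delta\le C/(\sqrt\kappa\log\kappa)$. $\square$

*Proof of Lemma 4.* For vanilla SGD, $\Sigma_{k+1}=\mathcal T(\Sigma_k)$, where $\mathcal T$ is self-adjoint and preserves the cone. Its norm is therefore its largest Rayleigh quotient, and

$$\langle X,\mathcal T(X)\rangle=\|X\|^2-2\alpha\operatorname{tr}(HX^2)+\alpha^2\big(\operatorname{tr}(HXHX)+\langle X,\mathcal V(X)\rangle\big). \tag{19}$$

For $0<\alpha\le1/(L+\sigma_0/m)$, this is at most $(1-\alpha\mu)\|X\|^2$. Lemma 1 and Remark 1 give the upper bounds.

Conversely, attraction forces $0<\alpha L<2$ and, by (19), $\alpha\sigma_0/m<2$. So $\alpha\mu<4/\Gamma_{\rm sgd}$. If $\Gamma_{\rm sgd}\ge8$, then $(1-\alpha\mu)^2\ge e^{-4\alpha\mu}$, and the curvature $\mu$ gives $T(\alpha)\ge\Gamma_{\rm sgd}/16$. Otherwise use $T(\alpha)\ge1$. $\square$

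*Proof of Corollary 1.* The first part combines Lemma 4 with Theorems 1 and 2. For the second, the ratio $\operatorname{tr}(HXH^{1/2}X)/\operatorname{tr}(HX^2)$ lies in $[\sqrt\mu,\sqrt L]$. Hence $\sigma_0/\sqrt L\le\sigma_{1/2}\le\sigma_0/\sqrt\mu$. $\square$

### A.2 PROOFS FOR SECTION 5

*Proof of (8).* Gaussian fourth moments make the numerator in (3) equal to $(\operatorname{tr}HX)^2+\operatorname{tr}(HXHX)$. Each term is at most $\operatorname{tr}(H^{1-q})\operatorname{tr}(HXH^qX)$, the first by Cauchy–Schwarz. Taking $X=H^{-q}$ for the lower bound, we get $\operatorname{tr}H^{1-q}\le\sigma_q\le2\operatorname{tr}H^{1-q}$. $\square$

*Proof of (9).* For heavy ball, $G_\lambda=\eta z/(1-az+\beta z^2)$ with $a=1+\beta-\eta\lambda$. It has no pole in the closed unit disk exactly when $0<\eta\lambda<2(1+\beta)$. Define $a'$ from $\nu$ in the same way, and put

$$K=K_1(\lambda,\nu),\qquad K_+=\sum_tg_{t+1}(\lambda)g_t(\nu),\qquad K_-=\sum_tg_t(\lambda)g_{t+1}(\nu).$$

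The recurrence $g_{t+1}=ag_t-\beta g_{t-1}$, with $g_0=0$ and $g_1=\eta$, gives

$$K_+=aK-\beta K_-,\qquad K_-=a'K-\beta K_+,\qquad K=\eta^2+(aa'+\beta^2)K-\beta(aK_++a'K_-).$$

Eliminating $K_\pm$ yields

$$\frac{\eta^2(1-\beta^2)}K=\beta(a-a')^2+(1-\beta)^2\big((1+\beta)^2-aa'\big).$$

The right side is positive, and expanding it gives (9). $\square$

*Proof of Theorem 3.* (a) For $1-aL\le x<1$ we have $W(x)\ge a$. Hence $G_\lambda(x)/x\ge1/(\lambda+u)$, where $u=(1-x)/a$. With $s=(\lambda+\nu)/2\le L$,

$$\int_{1-aL}^1x^{-2}G_\lambda G_\nu\,dx\ge a\int_0^L\frac{du}{(s+u)^2}\ge\frac a{2s}=\frac a2M_0(\lambda,\nu).$$

Lemma 3 gives $L+\sigma_0/m\le(1+2\pi)/a<8/a$, and Lemma 4 applies.

(b) Let $K^\alpha$ be the kernel $K_1$ of vanilla SGD, so that $1/K^\alpha=(\lambda+\nu)/\alpha-\lambda\nu$. If $x^*$ attracts vanilla SGD at $\bar\alpha$, then $\bar\alpha L<2$. So heavy ball has no poles in the closed unit disk, and (9) gives $0<K_1\le K^{\bar\alpha}$ entrywise. Lemmas 1 and 2(b) show that $x^*$ attracts heavy ball.

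Now suppose that $x^*$ attracts heavy ball, so $\eta L<2(1+\beta)$. For $\alpha=\bar\alpha/(1+\beta Q^2)$ we have $1/\alpha=1/\bar\alpha+\beta L/(1-\beta)$. Moreover,

$$\frac{2\beta}{1+\beta}\lambda\nu+\frac\beta{1-\beta^2}(\lambda-\nu)^2\le\frac\beta{1-\beta}(\lambda^2+\nu^2)\le\frac{\beta L}{1-\beta}(\lambda+\nu).$$

Thus $(\lambda+\nu)/\alpha-\lambda\nu\ge1/K_1>0$. This gives $\alpha L<2$ and $0<K^\alpha\le K_1$, and the same two lemmas apply.

For the other learning rate, use (a) with $a=\frac12\min\{\bar\alpha,\sqrt{\eta/L}\}$. Here $aL\le1$ because $\eta L<4$, and $a(1-\beta+\beta aL)\le\eta/2+\eta/4$. $\square$

*Proof of Theorem 4.* **The data.** Let $H$ be diagonal, with $\lambda_j=1+j/n$ for $j\le n$ and $n^3$ further eigenvalues equal to $\mu=n^{-2}$. Then $L=2$ and $\operatorname{tr}H\le3n$. Let $u$ have its first $n$ coordinates equal to $n^{-1/2}$ and the others zero.

Take $2n$ of the $N=4n^3$ samples equal to $nu$. They contribute $\frac12uu^{\rm T}$ to the mean Hessian. Choose the remaining $N'=N-2n\ge d$ samples to have equal norms and to contribute $H-\frac12uu^{\rm T}\succeq0$. To do so, factor $N(H-\frac12uu^{\rm T})=YY^{\rm T}$ with $Y\in\mathbb R^{d\times N'}$. Every symmetric matrix is orthogonally similar to one with constant diagonal, so $Y$ can be rotated on the right to have columns of equal norm. Their squared norm is at most $(N/N')\operatorname{tr}H\le6n$.

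(a) Put $R_{jl}=\lambda_j+\lambda_l+n^2(\lambda_j-\lambda_l)^2$. For $j,l\le n$ we have $R_{jl}\ge1+(j-l)^2$, so $\sum_{j,l\le n}1/R_{jl}\le4n$. At $m=1$, Cauchy–Schwarz gives

$$\langle X,\mathcal V(X)\rangle\le\frac1N\sum_i(a_i^{\rm T}Xa_i)^2\le6n\operatorname{tr}(HX^2)+\frac12\Big(\sum_{j,l\le n}X_{jl}\Big)^2\le5n\sum_{j,l}R_{jl}X_{jl}^2. \tag{20}$$

Choose $\gamma=1/(100n^3)$, $\beta=1-\gamma$, $\eta=\gamma^2/\mu$ and $r=1+\gamma/4$. Substituting $rz$ for $z$ in $G_\lambda$ shows that $K_r(\lambda,\nu)$ is the kernel (9) with parameters $(r\eta,r^2\beta)$, evaluated at $(\lambda-s,\nu-s)$, where

$$s=\frac{(r-1)(1-\beta r)}{r\eta}\in[0,\mu/4].$$

We have $\gamma/2\le1-r^2\beta\le\gamma$ and $r\eta L\le1$. So there are no poles in $|z|\le r$ for $\lambda\in[\mu,L]$, and (9) gives

$$\frac1{K_r(\lambda_j,\lambda_l)}\ge\frac{3\mu}{32\gamma}(\lambda_j+\lambda_l)+\frac{(\lambda_j-\lambda_l)^2}{4\gamma}\ge8nR_{jl}.$$

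By (20) and Lemma 2(c), $\varrho(K_r)\le5/8$. Hence $T(W)\le4/\gamma\le400d$.

(b) We have $\frac1N\sum_i(a_i^{\rm T}u)^4\ge n^2/2$ and $u^{\rm T}Hu\le2$. Taking $X=uu^{\rm T}$ in (3) gives $\sigma_0\ge n^2/4-2$. By Lemma 4,

$$m\,T_{\rm sgd}\ge\frac{L+\sigma_0}{16\mu}\ge\frac{n^4}{64}\ge\frac{\sqrt\kappa\,d}{200}.$$

(c) The parameters above give $\bar\alpha=1/(100n)$ and $Q=\sqrt2\,n$. At $m=1$ and $X=uu^{\rm T}$, the right side of (19) is at least $1-4\alpha+\alpha^2n^2/2$. This is at least one whenever $\alpha\ge8/n^2=800\sqrt2\,\bar\alpha/Q$, which rules out attraction. $\square$
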